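\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Existence of Globally Convergent Minibatch Drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drifting models \citep{deng2026} train a generator by moving its samples along a field computed from a minibatch. \citet{gretton2026} showed that a close variant of the implemented field is not a Wasserstein gradient, and does not carry mass between distant modes as optimal transport does. We ask whether \emph{any} minibatch drift can converge, like the optimal transport flow, at a rate that depends on neither the target nor the initialization. We prove two results. First, such a drift exists in every dimension $d$. It is bounded, uses three model samples and two data samples, and involves no bandwidth, schedule or injected noise. For every probability measure $p$ on $[0,1]^d$ and every bounded initial density, its population flow satisfies $W_2^2(q_t,p)\le 7d\,t^{-c/d^3}$, with $c>0$ an absolute constant. Second, this behaviour cannot come from a Euclidean-invariant loss in high dimension. If such a loss has an unbiased finite-variance estimator on $B$ samples and dominates a squared MMD, then for $d\ge B+44$ its Wasserstein gradient flow collapses onto six spheres, for some smooth target and smooth initial density. The estimator need not be continuous.
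\end{abstract}

\section{Introduction}

A drifting model \citep{deng2026} repeatedly displaces generated samples by a field $V_{p,q}$, which depends on the data distribution $p$ and the model distribution $q$, and regresses the generator onto the displaced samples. An ideal choice of field is the optimal transport displacement from $q$ to $p$. Its flow reaches every target from every initial density, at a rate independent of both. It cannot be estimated without bias from a minibatch, however. \citet{gretton2026} compare this ideal with their Sinkhorn Proxy, which models the field used in practice, and find that the proxy moves mass between separated modes at an exponentially small speed. They also describe a general recipe for obtaining other drifts, as Wasserstein gradients of divergences. This raises a basic question: does there exist a drift, computed from a batch of fixed size, with a convergence guarantee that is uniform over targets and initializations?

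Section~\ref{sec:setting} makes the question precise, and Section~\ref{sec:drift} answers it positively. We slice the cube recursively and move mass across each cut in proportion to the imbalance there. We then add a weak repulsion between coordinate ranks, which switches itself off at $q=p$. The resulting field is not a gradient, but it has a Lyapunov function, and its flow converges at a polynomial rate (Theorem~\ref{thm:main}). The target may have atoms, lie on a manifold, or have any number of separated modes.

Section~\ref{sec:traps} shows that a departure from the usual recipe is necessary. Once the dimension exceeds the batch size by a constant, every isometry-invariant, finite-variance minibatch loss that satisfies a Pinsker-type inequality has a gradient flow that can be trapped (Theorem~\ref{thm:trap}). All proofs are in the appendices.

{\bf Related work.} For drifting fields, \citet{stephanovitch2026} prove lower bounds on the convergence time at fixed bandwidth, and local exponential convergence for a field that averages over a continuum of bandwidths. \citet{franz2026} show that normalized drifts are generally not conservative. \citet{he2026} drift along the gradient of the Sinkhorn divergence. That flow converges between nondegenerate Gaussians \citep{hardion2026}, and from a compactly supported density to a compactly supported target its long-time squared error is $O(\varepsilon d)$ at regularization $\varepsilon$ \citep{feng2026}. \citet{bellemare2017} pointed out the bias of minibatch Wasserstein gradients.

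The Maximum Mean Discrepancy (MMD) does have unbiased minibatch gradients, but the convergence result of \citet{arbel2019} for its flow is conditional on a bound along the trajectory. Global convergence is known for the Coulomb kernel \citep{boufadene2023,chizat2026}, whose gradient is not square integrable when $d\ge2$. For smoother Riesz kernels, \citet{chizat2026} prove local convergence, and suggest by analogy with \citet{safran2018} that locality may be necessary. \citet[Proposition 1.11]{rosenzweig2026} rule out a universal rate for energy kernels on $\R^d$. We know of no earlier time-independent drift with a bounded, fixed-size estimator and a rate that is uniform over all targets in dimension $d\ge2$.

Several of our ingredients are classical. Rebalancing mass across recursive cuts goes back to \citet{akt1984}. The repulsion term is the velocity of the one-dimensional distance-kernel flow \citep{hertrich2023}. The Lyapunov function exploits the decrease of the Gini mean difference under equalizing transfers \citep{dalton1920}. The proof of Theorem~\ref{thm:trap} uses the fact that a smooth kernel acts like a polynomial at small scales, known as the flat limit \citep{driscoll2002}.

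\section{Minibatch Drifts and Their Flows}\label{sec:setting}

Let $\Omega=[0,1]^d$, and let $p,q$ be probability measures on $\Omega$. A \emph{minibatch drift} is a field
\[
V_{p,q}(x)=\E\,\widehat V\big(x;x^{(1)},\dots,x^{(N^-)},y^{(1)},\dots,y^{(N^+)}\big),
\]
where $\widehat V$ is a fixed Borel function, and the samples $x^{(i)}\sim q$ and $y^{(j)}\sim p$ are independent. The function $\widehat V$ has no access to the training time, to earlier batches, or to any other information about $p$.

We study the usual population idealization of training, in which steps are infinitesimal and the generator follows the drift exactly:
\begin{equation}\label{eq:flow}
\partial_t q_t+\nabla\cdot(q_tV_{p,q_t})=0 .
\end{equation}
A \emph{solution} is a weakly continuous family $(q_t)_{t\ge0}$ of probability densities on $\Omega$, uniformly bounded on each bounded time interval, which satisfies \eqref{eq:flow} in the sense of distributions on $(0,\infty)\times\R^d$. Densities and fields are extended by zero outside $\Omega$.

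\section{A Drift That Reaches Every Target}\label{sec:drift}

\subsection{The slicing drift}

\paragraph{Boxes and cuts.} For $k\ge0$, set
\[
a_k=1+(k\bmod d),\qquad m_k=2^{2^{\lfloor k/d\rfloor}},\qquad n_k=m_0m_1\cdots m_k .
\]
Let $\cD_0=\{\Omega\}$. We obtain the partition $\cD_{k+1}$ by dividing each box of $\cD_k$ into $m_k$ equal slices along coordinate $a_k$, and write $\ell_k$ for their width. Points between two slices are assigned to the upper one. An interface between two consecutive slices of a box $Q\in\cD_k$ is a \emph{cut of level $k$}, and $\cS_k$ is the set of these cuts.

Suppose that $S=Q\cap\{x_a=s\}$ is the $i$-th cut of $Q\in\cD_k$, where $a=a_k$ and $1\le i<m_k$. We attach to it a feature and a hat-shaped vector field,
\[
\psi_S(x)=\one_Q(x)\Big(\one\{x_a<s\}-\frac{i}{m_k}\Big),\qquad
T_S(x)=\one_Q(x)\Big(1-\frac{|x_a-s|}{\ell_k}\Big)_+\mathbf e_a ,
\]
where $\mathbf e_a$ is the coordinate vector. The \emph{imbalance} at $S$ is $e_S=\int\psi_S\dd(q-p)$. It lies in $[-1,1]$, since the oscillation of $\psi_S$ is $1$.

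\paragraph{The field.} With weights $w_k=n_k^{-2}$ and $\gamma_k=n_k^{-20d}$, the \emph{slicing drift} is
\begin{equation}\label{eq:V}
V_{p,q}(x)=\sum_{k\ge0}w_k\sum_{S\in\cS_k}e_S\,T_S(x)+\kappa\sum_{a=1}^d\big(F^a_q(x_a)-x_a\big)\mathbf e_a,
\qquad
\kappa=\sum_{k\ge0}\gamma_k^2\sum_{S\in\cS_k}e_S^2 ,
\end{equation}
where $F_q^a(s)=q\{x:x_a<s\}$. The first term moves excess mass across the cuts. The second pushes model samples apart according to their ranks, with a strength $\kappa$ that is a squared MMD between $p$ and $q$.

By independence of the samples, the output of Algorithm~\ref{alg} has expectation \eqref{eq:V}. Its norm is at most $\sum_kw_k+\sqrt d\sum_k\gamma_k^2n_k\le1$. A sample contributes to level $k$ of the first term only if it shares a box of $\cD_k$ with $x$.

\begin{algorithm}[ht]
\caption{Computing the slicing drift $\widehat V(x)$}\label{alg}
\begin{algorithmic}[1]
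\Require Query point $x$, model samples $x^{(1)},x^{(2)},x^{(3)}$, data samples $y^{(1)},y^{(2)}$.
\State $\hat e^{(j)}_S=\psi_S(x^{(j)})-\psi_S(y^{(j)})$ for $j=1,2$ \Comment{imbalances}
\State $\hat\kappa=\sum_k\gamma_k^2\sum_{S\in\cS_k}\hat e^{(1)}_S\hat e^{(2)}_S$ \Comment{repulsion strength}
\State \Return $\sum_kw_k\sum_{S\in\cS_k}\hat e_S^{(1)}T_S(x)+\hat\kappa\sum_a\big(\one\{x^{(3)}_a<x_a\}-x_a\big)\mathbf e_a$
\end{algorithmic}
\end{algorithm}

Like the Sinkhorn Proxy, the slicing drift is not a gradient when $d\ge2$. To see this, let $q$ be uniform, and let $p$ be constant on each box of $\cD_2$ with a single nonzero imbalance, at a cut of level $1$. Then $V_{p,q}$ points along $\mathbf e_2$ and jumps across $\{x_1=1/2\}$, so its curl is nonzero.

\subsection{Analysis of the slicing drift}

\begin{thm}[Uniform global convergence]\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $d\ge1$, let $p$ be any probability measure on $\Omega$, and let $q_0$ be any bounded probability density on $\Omega$. Then \eqref{eq:flow} with the drift \eqref{eq:V} has a solution starting at $q_0$, and every such solution satisfies
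\[
W_2^2(q_t,p)\le 7d\;t^{-c/d^3}\qquad\text{for all }t>0 .
\]
\end{thm}

The bound does not depend on $\|q_0\|_\infty$, so it also holds for models that start arbitrarily close to a point mass. The proof, completed in Appendix~\ref{app:rate}, rests on two propositions. The first shows that only a finite amount of mass ever crosses each cut. The second will show that mass must keep crossing cuts as long as the error
\[
D=\sup_{k\ge0}\ \max_{S\in\cS_k}\ \gamma_k|e_S|
\]
is not small.

Each hyperplane $H=\{x_a=s\}$ that contains a cut of level $k$ is tiled, within $\Omega$, by cuts of level $k$. We call it a \emph{hyperplane of level $k$}. On a cut $S\subset H$, all hats of level at least $k$ other than $T_S$ have zero $a$-th component. On a box of $\cD_k$, the levels below $k$ contribute to the $a$-th component of \eqref{eq:V} an affine function of $x_a$ alone, whose value on $S$ we denote by $b_S$. The velocity normal to $S$ is therefore \emph{constant on $S$}, and equals
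\begin{equation}\label{eq:v}
v_S=w_ke_S+b_S+\kappa\,r_H,\qquad r_H=F_q^a(s)-s .
\end{equation}
Define
\[
\cL=\sum_{k\ge0}\gamma_kG_k,\qquad
G_k=\sum_{H\text{ of level }k}\Big(w_k\sum_{S\subset H}|v_S|+\frac\kappa2\sum_{S,S'\subset H}|v_S-v_{S'}|\Big).
\]
Along a solution, let $\phi_S(t)$ be the rate at which mass crosses $S$ upwards (Appendix~\ref{app:flux}), and let $\Phi_k=\sum_{S\in\cS_k}|\phi_S|$. The following is proved in Appendix~\ref{app:lyap}.

\begin{prop}[Lyapunov function]\label{prop:lyap}
For all $p,q$ we have $D^2\le\kappa\le\cL\le\sqrt D$. Along every solution, $\cL$ and $\kappa$ are locally Lipschitz in time, and for almost every $t$,
\[
\dot\cL\le-\tfrac12\cI,\qquad|\dot\kappa|\le\tfrac18\cI,\qquad\text{where }\ \cI=\sum_{k\ge0}\gamma_kw_k^2\Phi_k .
\]
\end{prop}

This does not yet give convergence, because different levels of \eqref{eq:V} could cancel on the support of $q$ and hold the mass away from the cuts. The next result shows that such a balance is always unstable somewhere. Write $V^{<J}=\sum_{k<J}w_k\sum_{S\in\cS_k}e_ST_S$.

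\begin{prop}[An occupied box that expands]\label{prop:box}
If $D>\gamma_J$, then there is a box $A\in\cD_J$ such that $q(A)\ge D/n_J$ and $\nabla\cdot V^{<J}\ge D$ in the interior of $A$.
\end{prop}

A tightly concentrated cluster could still wait for a long time near an unstable zero of $V^{<J}$. The rank term prevents this, because it spreads a cluster at a speed set by its mass, whatever its width.

\subsection{Illustration: two separated modes}

We place the example of \citet[Section 3.3]{gretton2026} in the unit interval:
\[
p=\alpha\delta_{1/4}+(1-\alpha)\delta_{3/4},\qquad q=\beta\delta_{1/4}+(1-\beta)\delta_{3/4},\qquad 0<\beta<\alpha<1 .
\]
At $x=3/4$, they find that the Sinkhorn Proxy with small bandwidth $\tau$ has a velocity of order $e^{-1/(4\tau)}$, while optimal transport gives $-(\alpha-\beta)/(2(1-\beta))$. For the slicing drift, level $0$ contributes $-(\alpha-\beta)/8$. All imbalances are at most $\alpha-\beta$ in absolute value, and $\sum_{k\ge1}w_k\le1/32$. Including the rank term, we get $V_{p,q}(3/4)\le-(\alpha-\beta)/11$. As with optimal transport, the speed is of the order of the misplaced mass.

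\section{Drifts Derived from Invariant Losses}\label{sec:traps}

\subsection{Every such loss has a trap in high dimension}

The recipe of \citet[Section 4.1]{gretton2026} takes $V_{p,q}=-\nabla\,\delta\cF_p/\delta q$ for a divergence $\cF_p$. We consider losses that have an unbiased estimator on $B=N^-+N^+$ samples,
\[
\cF_p(q)=\E\,h\big(x^{(1)},\dots,x^{(N^-)},y^{(1)},\dots,y^{(N^+)}\big),
\]
where $h:(\R^d)^B\to\R$ is Borel. The first variation at $x$ is obtained by freezing one model argument at $x$ and summing over the $N^-$ choices. We make three assumptions.
\begin{itemize}
\item[(L1)] \emph{Invariance.} The value of $h$ is unchanged when the same isometry of $\R^d$ is applied to all its arguments.
\item[(L2)] \emph{Finite variance.} $\int_{\Omega^B}h^2<\infty$.
\item[(L3)] \emph{Pinsker-type inequality.} For some $C^\infty$ characteristic kernel $k$, we have $\cF_p(q)-\cF_p(p)\ge\mathrm{MMD}_k^2(p,q)$ for all bounded densities $p,q$ on $\Omega$.
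\end{itemize}
The kernel in (L3) can be an arbitrarily small multiple of an arbitrarily wide Gaussian. Comparing Fourier transforms shows that the assumptions hold, with $B=4$, for the energy distance and for the squared MMD with Gaussian, Laplace or Mat\'ern kernels. Since no regularity of $h$ is required, $h$ may also sort distances, select nearest neighbours or solve a transport problem within the batch, provided that (L3) holds.

\begin{thm}[Traps]\label{thm:trap}
Assume (L1)--(L3) and $d\ge B+44$. There exist $C^\infty$ densities $p$ and $q_0$, compactly supported in the interior of $\Omega$, and a solution of \eqref{eq:flow} from $q_0$ with $V_{p,q}=-\nabla\,\delta\cF_p/\delta q$, such that
\[
W_2^2(q_t,q^*)+\int\|V_{p,q_t}\|^2\dd q_t\le Ce^{-t/C}
\]
for some constant $C$. The limit $q^*$ is supported on six spheres of dimension $d-2$. In particular, $q^*\ne p$.
\end{thm}

The second term is the population drifting loss, which thus vanishes exponentially while the model collapses. The proof is in Appendix~\ref{app:trap}. When $d$ exceeds $B$, the pairwise distances in a batch depend in a statistically smooth way on how far each sample lies from a fixed axis. Any admissible $h$ therefore acts as a smooth loss on axially symmetric distributions, which are described by two coordinates. At small scales a smooth planar loss only sees moments, and an explicit quintic polynomial then produces the trap.

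\subsection{Scope}

Both theorems concern the population flow \eqref{eq:flow}. We do not analyse finite step sizes or a parametric generator, and we do not prove that solutions for the slicing drift are unique. Theorem~\ref{thm:main} is an existence result: the proof gives $c=1/26000$, which is of no practical use, and we make no claim that the power $d^3$ is optimal. The trap in Theorem~\ref{thm:trap} is attracting among axially symmetric distributions with the right mass near each sphere, and its distance from $p$ may be small. Finally, the slicing drift gives up both invariance and gradient structure. Whether it is enough to give up one of them remains open.

\appendix

\section{Solutions and fluxes}\label{app:flux}

We first collect the bounds used in Appendices~\ref{app:flux}--\ref{app:rate}. From the definitions,
\[
n_0=2,\qquad 2n_k\le n_{k+1}\le n_k^3,\qquad n_k\le m_k^{2d},\qquad|\cS_k|<n_k,\qquad n_k^{-1}\le\ell_k\le1 .
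\]
It follows that
\begin{equation}\label{eq:growth}
\gamma_k\le n_k^{-10}\gamma_{k-1},\qquad\sum_{k\ge i}n_k^{-s}\le2n_i^{-s}\quad(s\ge1),\qquad\sum_kw_k\le\frac13 .
\end{equation}
At any point, the norms of the hats of one level sum to at most $1$. Hence
\begin{equation}\label{eq:small}
D\le1,\qquad\kappa\le D\sum_k\gamma_kn_k\le\frac{D}{4d},\qquad|v_S|\le1 .
\end{equation}

Write $\sigma=q-p$. For a slice $Q'\in\cD_{k+1}$ of a box $Q\in\cD_k$, let $\Delta(Q')=\sigma(Q')-\sigma(Q)/m_k$. These numbers sum to zero over the slices of $Q$, and their partial sums are the imbalances at the cuts of $Q$. Consequently,
\begin{equation}\label{eq:div}
|\Delta(Q')|\le2\min\{1,D/\gamma_k\},\qquad\nabla\cdot\sum_{S\in\cS_k}e_ST_S=\frac{\Delta(Q')}{\ell_k}\quad\text{in }Q' .
\end{equation}
If $q$ has a bounded density, the component $V_a$ of \eqref{eq:V} is Lipschitz along every line parallel to $\mathbf e_a$, with constant at most $3+\|q\|_\infty$, and it vanishes at $x_a\in\{0,1\}$. The distributional divergence of $V_{p,q}$ is thus a bounded function. It is at least $-3$, because $F^a_q$ is nondecreasing.

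\begin{lem}\label{lem:exist}
For every $p$ and every bounded density $q_0$, the flow of the slicing drift has a solution.
\end{lem}

\begin{proof}
For $\epsilon>0$, mollify $V_{p,q}$ at scale $\epsilon$, and push the result forward by the homothety that maps $[-\epsilon,1+\epsilon]^d$ onto $\Omega$. This gives a smooth field $V^\epsilon_{p,q}$, supported in $\Omega$, with norm at most $1$ and divergence at least $-3$.

Set $q^\epsilon_t=q_0$ for $t\le0$. For $t>0$, transport $q_0$ by the delayed field $V^\epsilon_{p,q^\epsilon_{t-\epsilon}}$, solving on successive intervals of length $\epsilon$. Then $q_t^\epsilon\le e^{3t}\|q_0\|_\infty$, and $t\mapsto q^\epsilon_t$ is $1$-Lipschitz in $W_1$. Along a subsequence, $q^\epsilon_t$ and $q^\epsilon_{t-\epsilon}$ converge weakly-$*$ in $L^\infty$ to some $q_t$, for every $t$. The imbalances and $\kappa$ then converge, and the functions $F^a$ converge uniformly. The velocity fields therefore converge in $L^1$ to $V_{p,q_t}$, and we can pass to the limit in the weak form of the equation.
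\end{proof}

Now fix a solution. By a \emph{rectangle} we mean a product of intervals in $\Omega$ whose faces lie on $\partial\Omega$ or on hyperplanes containing cuts.

\begin{lem}\label{lem:trace}
On each hyperplane containing a cut there is a nonnegative function $\rho_t(x)$, bounded on $[0,T]$ by $\sup_{t\le T}\|q_t\|_\infty$, with the following property. For every rectangle $A$ with outer normal $\nu$ and every $f\in C^1(\R^d)$, the map $t\mapsto\int_Af\dd q_t$ is locally Lipschitz, and
\begin{equation}\label{eq:green}
\frac{\mathrm d}{\mathrm dt}\int_Af\dd q_t=\int_A\nabla f\cdot V\dd q_t-\int_{\partial A\setminus\partial\Omega}f\rho_t\,V\cdot\nu\qquad\text{for a.e. }t .
\end{equation}
\end{lem}

\begin{proof}
For $H=\{x_a=s\}$, average $q_t$ in the variable $x_a$ over $[s-\epsilon,s+\epsilon]$. By a diagonal argument, along one sequence $\epsilon\to0$ these averages converge weakly-$*$ in $L^\infty([0,T]\times H)$ for all $T$ and all of the countably many $H$. Let $\rho$ be the limit.

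Test \eqref{eq:flow} against $f\chi_\epsilon$, where $\chi_\epsilon$ is the convolution of $\one_A$ with the uniform density on $[-\epsilon,\epsilon]^d$. Near a face normal to $\mathbf e_a$, the derivative $\partial_a\chi_\epsilon$ equals $\mp1/(2\epsilon)$ times a product of ramps in the other coordinates. Replacing these ramps by indicators changes the integral by $O(\epsilon)$, since $q_t$ is bounded. So does replacing $fV_a$ by its value on the hyperplane, since $V_a$ is Lipschitz in $x_a$. Faces on $\partial\Omega$ drop out because $V_a$ vanishes there. Letting $\epsilon\to0$ gives the time-integrated form of \eqref{eq:green}.
\end{proof}

The flux through a cut is $\phi_S=v_S\int_S\rho_t$. Whenever it is nonzero, \emph{it has the sign of $v_S$}. Put $\Psi_k=\sum_{i<k}\Phi_i$. The boundary of a box $Q\in\cD_k$ lies in $\partial\Omega$ and in cuts of level less than $k$, so
\begin{equation}\label{eq:bdry}
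\int_{\partial Q\setminus\partial\Omega}\rho_t\,|V\cdot\nu|\le\Psi_k .
\end{equation}
For $S\in\cS_k$, apply \eqref{eq:green} with $f=1$ to the two parts into which $S$ divides its box. For $H=\{x_a=s\}$, apply it to $\Omega\cap\{x_a<s\}$. This yields
\begin{equation}\label{eq:edot}
|\dot e_S+\phi_S|\le\Psi_k,\qquad|\dot e_S|\le\Psi_{k+1},\qquad\dot r_H=-\sum_{S\subset H}\phi_S .
\end{equation}
On bounded time intervals $\Phi_k=O(n_k)$, so the series defining $\kappa$ and $\cL$ can be differentiated term by term.

\section{Proof of Proposition~\ref{prop:lyap}}\label{app:lyap}

\subsection{Dissipation}

By \eqref{eq:edot} and \eqref{eq:growth},
\[
|\dot\kappa|\le2\sum_k\gamma_k^2n_k\Psi_{k+1}\le4\sum_i\gamma_i^2n_i\Phi_i\le\tfrac18\cI .
\]
Let $H$ have level $k$, and let $S\subset H$. Differentiating \eqref{eq:v} gives
\[
\dot v_S=-w_k\phi_S-\kappa\sum_{S'\subset H}\phi_{S'}+\xi_S,\qquad\xi_S=w_k(\dot e_S+\phi_S)+\dot b_S+\dot\kappa\,r_H .
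\]
Since $|\dot b_S|\le\sum_{i<k}w_i\Psi_{i+1}$, we have $|\xi_S|\le\Psi_k+|\dot\kappa|$.

We differentiate the term of $G_k$ indexed by $H$, using $\frac{\mathrm d}{\mathrm dt}|f|=\sgn(f)\dot f$ a.e., with $\sgn0=0$. The first two terms of $\dot v_S$ contribute
\[
-w_k^2\sum_{S\subset H}\phi_S\sgn v_S\;-\;w_k\kappa\sum_{S,S'\subset H}\phi_S\big[\sgn v_{S'}+\sgn(v_S-v_{S'})\big].
\]
The two arguments in the bracket add up to $v_S$. The bracket is therefore nonnegative when $v_S>0$, and nonpositive when $v_S<0$. As $\phi_S$ has the sign of $v_S$, the whole contribution is at most $-w_k^2\sum_{S\subset H}|\phi_S|$.

The function $G_k$ is $n_k$-Lipschitz in each of the fewer than $n_k$ variables $v_S$. Its partial derivative in the explicit factor $\kappa$ is at most $n_k^2$. Hence
\[
\dot G_k\le-w_k^2\Phi_k+n_k^2\big(\Psi_k+2|\dot\kappa|\big).
\]
By \eqref{eq:growth}, $\sum_{k>i}\gamma_kn_k^2\le\gamma_i\sum_{k>i}n_k^{-8}\le\frac14\gamma_iw_i^2$ and $\sum_k\gamma_kn_k^2\le1$. Multiplying by $\gamma_k$ and summing over $k$, we obtain
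\[
\dot\cL\le-\cI+\tfrac14\cI+2|\dot\kappa|\le-\tfrac12\cI .
\]

\subsection{Comparison with the error}

The inequality $D^2\le\kappa$ is immediate.

For $S\in\cS_k$, \eqref{eq:v} and \eqref{eq:small} give $|v_S|\le\sum_{i\le k}w_iD/\gamma_i+\kappa\le D/\gamma_k$. Since also $|v_S|\le1$, we have $G_k\le n_k^2\sqrt{D/\gamma_k}$. Thus $\cL\le\sqrt D\sum_kn_k^2\sqrt{\gamma_k}\le\sqrt D$.

It remains to show that $\kappa\le\cL$. Let $S\in\cS_k$ cut the box $Q$ in direction $a$. The $a$-th component of $V^{<k}$ is affine on $Q$, so $b_S$ lies between its values on the two faces of $Q$ normal to $\mathbf e_a$. If such a face lies on $\partial\Omega$, the value is $0$. Otherwise the face lies in a cut $S'\subset H'$ of lower level, and the value is $v_{S'}-\kappa r_{H'}$. Every cut $S'$ of level at most $k$ satisfies $|v_{S'}|\le\cL/(\gamma_kw_k)$. So \eqref{eq:v} gives
\[
w_k|e_S|\le\frac{2\cL}{\gamma_kw_k}+2\kappa .
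\]
Using $e_S^2\le|e_S|$, we conclude that
\[
\kappa\le2\cL\sum_k\gamma_kn_k^5+2\kappa\sum_k\gamma_k^2n_k^3\le\tfrac12\cL+\tfrac12\kappa .
\]
This proves the proposition. \qed

\section{The convergence rate}\label{app:rate}

\subsection{Proof of Proposition~\ref{prop:box}}

Choose a cut $S\in\cS_k$ with $\gamma_k|e_S|=D$, and put $E=|e_S|=D/\gamma_k$. Since $\gamma_J<D\le\gamma_k$, we have $k<J$. Let $\Omega=Q_0\supset\dots\supset Q_k$ be the chain of boxes that ends with the box cut by $S$. For $k\le i<J$, let $Q_{i+1}$ be a slice of $Q_i$ on which $\sigma$ is largest. Write $\Delta_i=\Delta(Q_{i+1})$ and $A=Q_J$.

For $i\ge k$ we have $\Delta_i\ge0$. Moreover $\Delta_k\ge E/n_k$, because $e_S$ is a partial sum of $m_k\le n_k$ numbers that add up to zero and have maximum $\Delta_k$. The earlier levels are negligible: by \eqref{eq:div} and \eqref{eq:growth},
\[
\sum_{i<k}|\Delta_i|\le2k\,n_k^{-10}E\le\tfrac12n_k^{-3}E .
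\]
Since $w_i\le w_i/\ell_i\le1/n_i$, in the interior of $A$ we obtain
\[
\nabla\cdot V^{<J}=\sum_{i<J}\frac{w_i}{\ell_i}\Delta_i\ge n_k^{-3}E-\tfrac12n_k^{-3}E\ge D .\]
Finally, $\sigma(Q_0)=0$ and $\sigma(Q_{i+1})=\sigma(Q_i)/m_i+\Delta_i$. This gives $\sigma(Q_{k+1})\ge E/(2n_k)\ge D$, and then $q(A)\ge\sigma(A)\ge D/n_J$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Existence is Lemma~\ref{lem:exist}. Consider any solution, and suppose that $D(t)\ge\delta$ for all $t\in[0,T]$, where $0<\delta\le1$. We will bound $T$. Let $J$ be the least index with $n_J\ge48\delta^{-3}$, and set
\[
n=n_J\le(4/\delta)^9,\qquad\mu=\frac{\delta}{2n},\qquad\eta=\frac{\gamma_Jw_J^2\,\mu}{8d}.
\]
Call an interval $[t_1,t_2]\subset[0,T]$ \emph{quiet} if $\cL(t_1)-\cL(t_2)\le\eta$. By Proposition~\ref{prop:lyap}, a quiet interval satisfies
\begin{equation}\label{eq:quiet}
\int_{t_1}^{t_2}\Psi_J\dd t\le\frac{\mu}{4d},\qquad\int_{t_1}^{t_2}|\dot\kappa|\dd t\le\frac\eta4 .
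\end{equation}

\paragraph{Step 1: a box expands throughout a quiet interval.} Let $D_1=D(t_1)\ge\delta>\gamma_J$, and let $A$ be the box given by Proposition~\ref{prop:box} at time $t_1$. On $A$, the $a$-th component of $V^{<J}$ is an affine function of $x_a$, with slope
\[
s_a(t)=\sum_{i<J,\ a_i=a}\frac{w_i}{\ell_i}\Delta_i(t).
\]
Choose $a$ with $s_a(t_1)\ge D_1/d$. Each $\Delta_i$ is a difference of at most two imbalances of level $i<J$. By \eqref{eq:edot} and \eqref{eq:quiet}, $s_a$ therefore varies by at most $\mu/(2d)\le D_1/(4d)$. By \eqref{eq:small} and \eqref{eq:quiet}, $\kappa\le D_1/(4d)+\eta/4\le D_1/(2d)$. By \eqref{eq:green} and \eqref{eq:bdry}, the mass $M_t=q_t(A)$ is at least $2\mu-\mu/(4d)$. Throughout the interval we thus have
\begin{equation}\label{eq:persist}
s_a\ge\kappa\ge\delta^2,\qquad M_t\ge\mu .
\end{equation}

\paragraph{Step 2: quiet intervals are short.} Consider the spread of the mass in $A$,
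\[
P(t)=\int_A\int_A|x_a-y_a|\dd q_t(x)\dd q_t(y)\in[0,1].
\]
If $|x_a-y_a|$ is replaced by a polynomial, this can be differentiated with \eqref{eq:green} and the product rule. We approximate the absolute value uniformly by even polynomials whose derivatives converge boundedly to $\sgn$. With \eqref{eq:bdry}, this gives
\begin{equation}\label{eq:P}
\dot P\ge\int_A\int_A\sgn(x_a-y_a)\big(V_a(x)-V_a(y)\big)\dd q_t(x)\dd q_t(y)-2\Psi_J .
\end{equation}
The levels $k\ge J$ contribute at most $\sum_{k\ge J}w_k\le2n^{-2}$ to $|V_a|$. So the integrand in \eqref{eq:P} is at least
\[
(s_a-\kappa)|x_a-y_a|+\kappa\,\big|F^a_{q_t}(x_a)-F^a_{q_t}(y_a)\big|-4n^{-2}.
\]
The increments of $F^a_{q_t}$ dominate those of $F_A(s)=q_t(A\cap\{x_a<s\})$. Since $q_t$ has a density, the map $x\mapsto F_A(x_a)$ sends $q_t|_A$ to Lebesgue measure on $[0,M_t]$. The double integral of $|F_A(x_a)-F_A(y_a)|$ is therefore $M_t^3/3$, however concentrated $q_t$ may be. By \eqref{eq:persist} and $4n^{-2}\le\delta^2\mu/6$,
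\[
\dot P\ge M_t^2\Big(\frac{\kappa M_t}{3}-\frac4{n^2}\Big)-2\Psi_J\ge\frac{\delta^2\mu^3}{6}-2\Psi_J .
\]
Integrating and using \eqref{eq:quiet}, we find $t_2-t_1\le12\,\delta^{-2}\mu^{-3}$.

\paragraph{Step 3: the decay of $D$.} The function $\cL$ is continuous and nonincreasing, with values in $[0,1]$. So $[0,T]$ is a union of at most $2/\eta$ quiet intervals, and
\[
T\le\frac{24}{\eta\,\delta^2\mu^3}=3072\,d\,n^{20d+8}\delta^{-6}\le n^{31d}\le(4/\delta)^{279d}.
\]
Equivalently, $\inf_{s\le t}D(s)\le4t^{-1/(279d)}$ for every $t>0$. Proposition~\ref{prop:lyap} now gives
\begin{equation}\label{eq:Drate}
D(t)^2\le\cL(t)\le\inf_{s\le t}\sqrt{D(s)}\le2t^{-1/(558d)} .
\end{equation}

\paragraph{Step 4: from $D$ to $W_2$.} For $r\ge0$, the partition $\cD_{rd}$ consists of $\epsilon_r^{-d}$ cubes of side $\epsilon_r=2^{1-2^r}$. By the definition of $\Delta$ and \eqref{eq:div},
\[
\sum_{Q\in\cD_{rd}}|\sigma(Q)|\le\sum_{i<rd}\ \sum_{Q'\in\cD_{i+1}}|\Delta(Q')|\le2D\sum_{i<rd}\frac{n_i}{\gamma_i}\le4D\,\epsilon_r^{-21d^2}.
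\]
Couple as much mass as possible within each cube, and the remainder arbitrarily. This gives
\[
W_2^2(q,p)\le d\,\epsilon_r^2+2dD\,\epsilon_r^{-21d^2}.
\]
If $D=0$, then $q=p$. Otherwise take the largest $r$ with $\epsilon_r^{23d^2}\ge D$. Since $\epsilon_r^2=2\epsilon_{r+1}$,
\[
W_2^2(q,p)\le3d\,\epsilon_r^2\le6d\,D^{1/(23d^2)} .
\]
Combined with \eqref{eq:Drate}, this proves the theorem for $t\ge1$ with $c=1/26000$. For $t<1$ it follows from $W_2^2\le d$. \qed

\section{Proof of Theorem~\ref{thm:trap}}\label{app:trap}

The notation of this appendix is independent of that of the previous ones. Constants may depend on $d$ and $h$.

\subsection{Reduction to a smooth planar loss}

Let $o$ be the centre of $\Omega$, and let $X=[\frac1{20},\frac1{10}]\times[0,\frac1{10}]$. The \emph{lift} of a point $\zeta=(r,s)\in X$ is the law of $o+(r\omega,s)$, with $\omega$ uniform on the unit sphere of $\R^{d-1}$. Measures on $X$ are lifted by linearity. Let $\bar h(\zeta_1,\dots,\zeta_B)$ be the expectation of $h$ under independent lifts of its arguments.

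\begin{lem}\label{lem:smooth}
The function $\bar h$ is well defined and belongs to $C^{10}(X^B)$.
\end{lem}

\begin{proof}
We use two standard consequences of the Wishart density \citep[Chapters 2, 3 and 5]{muirhead1982}, valid for $n\ge m$. First, the Gram map sends Lebesgue measure on $m$-tuples of vectors in $\R^n$ to a multiple of $(\det\Gamma)^{(n-m-1)/2}\dd\Gamma$ on $\{\Gamma\succ0\}$. Second, the off-diagonal entries of the Gram matrix $\Xi$ of $m$ independent uniform unit vectors in $\R^n$ have a density proportional to $(\det\Xi)^{(n-m-1)/2}\one\{\Xi\succ0\}$.

Put $b=(d-B-2)/2\ge21$. By (L1), $h(x_1,\dots,x_B)=\tilde h(\Gamma)$ for a Borel function $\tilde h$, where $\Gamma$ is the Gram matrix of $x_2-x_1,\dots,x_B-x_1$. Let $\mathcal G=\{\Gamma\succ0:\Gamma_{ii}\le1/16\text{ for all }i\}$. Configurations with $\|x_1-o\|\le1/4$ and $\Gamma\in\mathcal G$ lie in $\Omega^B$, so (L2) gives
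\begin{equation}\label{eq:L2}
\int_{\mathcal G}\tilde h^2(\det\Gamma)^{b+1}\dd\Gamma<\infty .
\end{equation}

The matrix $\Gamma$ is in linear bijection with the squared distances. For lifted points these are
\[
\|x_i-x_j\|^2=r_i^2+r_j^2+(s_i-s_j)^2-2r_ir_j\Xi_{ij},\qquad\Xi_{ij}=\omega_i\cdot\omega_j .
\]
Solving for $\Xi$ gives a smooth function $\Xi(\Gamma,\zeta)$, where $\zeta=(\zeta_1,\dots,\zeta_B)$. The density of $\Gamma$ under the lifts is thus
\[
g_\zeta(\Gamma)=C\prod_{i<j}(r_ir_j)^{-1}\,\big(\det\Xi(\Gamma,\zeta)\big)^b\,\one\{\Xi(\Gamma,\zeta)\succ0\}.
\]
This is $C^{10}$ in $\zeta$, because $b>10$ and the determinant vanishes on the boundary of the positive definite cone. Its derivatives of order at most $10$ are bounded by $C(\det\Xi)^{b-10}\one\{\Xi\succ0\}$.

If $\Xi\succ0$, then $\Gamma$ is realized by lifted points, whose diameter is less than $1/4$. Dropping the last coordinate can only decrease a Gram determinant. Hence
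\[
\det\Gamma\ge\det\operatorname{Gram}(r_i\omega_i-r_1\omega_1)_{i\ge2}\ge r_1^{-2}\det\operatorname{Gram}(r_i\omega_i)_{i\ge1}\ge C^{-1}\det\Xi .
\]
So the derivatives of $g_\zeta$ are bounded by $C(\det\Gamma)^{b-10}\one_{\mathcal G}$, uniformly in $\zeta$. Since $2(b-10)\ge b+1$, \eqref{eq:L2} shows that $\tilde h\,(\det\Gamma)^{b-10}$ is square integrable, and hence integrable, on the bounded set $\mathcal G$. The claim follows by dominated convergence in $\bar h(\zeta)=\int\tilde h\,g_\zeta\dd\Gamma$.
\end{proof}

From now on $p,q$ denote probability measures on $X$, and $\bar\cF_p(q)=\int\bar h\dd q^{\otimes N^-}\!\dd p^{\otimes N^+}$. Let $U_{p,q}(x)$ be its first variation in $q$. Let $K_{p,q}(x,y)$ and $M_{p,q}(x,y)$ be the first variations of $U_{p,q}(x)$ in $q$ and in $p$, respectively. Each is a finite sum of integrals of $\bar h$ with one or two arguments frozen. They are therefore $C^{10}$, and depend continuously in $C^{10}$ norm on $(p,q)$ in the weak topology. The kernel $K_{p,q}$ is symmetric.

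By rotational invariance, the first variation of the original loss at the lifts of $p,q$ takes the value $U_{p,q}(r,s)$ at the point $o+(r\omega,s)$. Its gradient is $(\partial_rU\,\omega,\partial_sU)$. So a planar flow with velocity $-\nabla U_{p,q_t}$ that stays in the interior of $X$ lifts to a solution of \eqref{eq:flow}. It suffices to find a planar trap with six atoms.

For a function $f$, write $j_xf=(\partial^\alpha f(x))_{1\le|\alpha|\le5}\in\R^{20}$.

\begin{lem}\label{lem:jets}
For every $p$, we have $\nabla U_{p,p}=0$ and $\nabla_x\nabla_y(K_{p,p}+M_{p,p})=0$. Moreover, there is an interior point $x_0$ of $X$ such that the matrix
\[
G=\big(\partial_x^\alpha\partial_y^\beta K_{\delta_{x_0},\delta_{x_0}}(x_0,x_0)\big)_{1\le|\alpha|,|\beta|\le5}
\]
is positive definite.
\end{lem}

\begin{proof}
Let $\sigma$ be a bounded function on $X$ with integral zero, and let $\|\sigma\|_k$ be the MMD norm of its lift. If $p$ has a density bounded above and away from zero, then (L3) applies to $q=p+t\sigma$ for small $t$ of either sign. Therefore
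\begin{equation}\label{eq:hess}
\int U_{p,p}\,\sigma=0,\qquad\iint K_{p,p}\,\sigma\otimes\sigma\ge2\|\sigma\|_k^2 .
\end{equation}
By weak continuity, \eqref{eq:hess} holds for every $p$. In particular $\nabla U_{p,p}=0$. Differentiating this identity along $p+t(\delta_y-p)$ shows that $\nabla_x(K_{p,p}+M_{p,p})(x,y)$ does not depend on $y$.

Let $\mathcal T$ be the set of smooth functions on $X$ obtained by averaging $k(\cdot,y)$ over lifts, for $y\in\Omega$. We claim that the jets $\{j_xf:f\in\mathcal T\}$ span $\R^{20}$ at some interior point. Suppose not. Near a point where the span has maximal dimension, it is generated by the linearly independent jets of finitely many fixed functions. On this neighbourhood there is then a smooth, nowhere zero $a(x)\in\R^{20}$ with $a(x)\cdot j_xf=0$ for all $f\in\mathcal T$. The adjoint of a nonzero differential operator is nonzero, so $\sigma=\sum_\alpha(-\partial)^\alpha(a_\alpha\varphi)\ne0$ for some test function $\varphi$ supported there. This $\sigma$ has integral zero and annihilates $\mathcal T$, which is impossible since $k$ is characteristic.

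Let $x_0$ be a point where the jets span, and let $a\in\R^{20}$ be nonzero. Apply \eqref{eq:hess} with $p=\delta_{x_0}$ and $\sigma=\sum_\alpha a_\alpha(-\partial)^\alpha\varphi$, where $\varphi$ is a mollifier shrinking to $x_0$. For $f\in\mathcal T$ we have $|\int f\sigma|\le C\|\sigma\|_k$. In the limit, $a^\top Ga\ge2C^{-2}(a\cdot j_{x_0}f)^2$, which is positive for some $f\in\mathcal T$.
\end{proof}

\subsection{A quintic with six wells}

Identify $\R^2$ with $\mathbb C$, and define
\[
u(z)=-30|z|^2+\tfrac{13}4|z|^4+\big(\tfrac83-\tfrac35|z|^2\big)\operatorname{Re}z^3,\qquad
Z=\big\{te^{2\pi\mathrm i l/3}:t\in\{-2,3\},\ l\in\{0,1,2\}\big\}.
\]
The \emph{moment vector} of a measure is the list of its moments of degrees $1$ to $5$ in the two real coordinates.

\begin{lem}\label{lem:quintic}
At each point of $Z$ we have $\nabla u=0$ and $\nabla^2u\succ0$. Moreover, on a neighbourhood of the moment vector of the uniform measure on $Z$, there is an affine map $m\mapsto\mu[m]$ such that $\mu[m]$ is a $C^\infty$ probability density with moment vector $m$, supported in a fixed ball.
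\end{lem}

\begin{proof}
On the real axis, $u'(t)=t(t+2)(t-3)(10-3t)$, so $u''(-2)=160$ and $u''(3)=15$. By reflection symmetry, the transverse and mixed derivatives vanish on this axis. The second angular derivative is $-9t^3(\frac83-\frac35t^2)$, which is positive at $t=-2$ and at $t=3$. The first claim follows by threefold rotational symmetry.

The moment vectors of compactly supported $C^\infty$ probability densities form a convex set. Its closure contains the moment vector $m^*$ of the uniform measure on $Z$. Suppose that $m^*$ is not an interior point. A supporting hyperplane then gives a nonzero polynomial $v\ge0$ of degree at most $5$ that vanishes on $Z$. Being nonnegative, $v$ has degree at most $4$. After averaging over the six symmetries of $Z$ it is still nonzero, and has the form
\[
v(z)=c_0+c_2|z|^2+c_3\operatorname{Re}z^3+c_4|z|^4 .
\]
On the real axis $v$ has double zeros at $-2$ and $3$, so $v(t)=c_4(t^2-t-6)^2$. The coefficient of $t$ is $12c_4$, and it must vanish. Hence $v=0$, a contradiction.

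So $m^*$ lies in the interior of a simplex whose vertices are moment vectors of such densities. Barycentric coordinates in this simplex define $\mu[m]$.
\end{proof}

\subsection{Construction of the fixed point}

Translate the plane so that $x_0=0$. The jet $\jmath_\epsilon=j_0\big(\epsilon^5u(\cdot/\epsilon)\big)$ converges as $\epsilon\to0$. Let $a^*=G^{-1}\lim_{\epsilon\to0}\jmath_\epsilon$.

We use parameters $(z,a)$ in a compact convex set. The vector $a\in\R^{20}$ satisfies $\|a-a^*\|\le1$. The tuple $z=(z_1,\dots,z_6)$ has one point in each of six small disjoint closed discs centred on $Z$, on which $\nabla^2u\succ0$. Define
\[
q=\frac16\sum_i\delta_{\epsilon z_i},\qquad m_\alpha=\frac16\sum_iz_i^\alpha-\theta\,\epsilon^{5-|\alpha|}\alpha!\,a_\alpha ,
\]
and let $p$ be the image of $\mu[m]$ under dilation by $\epsilon$. We fix the discs and $\theta>0$ small enough that $\mu[m]$ is defined for all parameters and all $\epsilon\le1$. By construction,
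\[
\int\frac{y^\alpha}{\alpha!}\dd(q-p)(y)=\theta\epsilon^5a_\alpha,\qquad1\le|\alpha|\le5 .
\]
All limits below are taken as $\epsilon\to0$, uniformly in $(z,a)$.

We have
\[
U_{p,q}(x)-U_{q,q}(x)=\int_0^1\!\!\int M_{q+t(p-q),\,q}(x,y)\dd(p-q)(y)\dd t .
\]
Expand the integrand to fifth order in $y$ at $0$. Both measures are supported within $O(\epsilon)$ of $0$, and $M$ converges to $M_{\delta_0,\delta_0}$ in $C^{10}$. By Lemma~\ref{lem:jets}, the function $W=U_{p,q}/(\theta\epsilon^5)$ therefore satisfies, uniformly in $x$,
\begin{equation}\label{eq:W}
\partial^\beta W(x)=\sum_\alpha a_\alpha\,\partial_x^\beta\partial_y^\alpha K_{\delta_0,\delta_0}(x,0)+o(1),\qquad1\le|\beta|\le5 .
\end{equation}
In particular, $j_0W=Ga+o(1)$.

Let $R$ be the difference between $W$ and its fifth-order Taylor polynomial at $0$. By \eqref{eq:W}, the fifth derivatives of $W$ vary by $o(1)$ on balls of radius $O(\epsilon)$ around $0$. So $\tilde R=\epsilon^{-5}R(\epsilon\,\cdot)$ tends to zero in $C^2$ on bounded sets. For small $\epsilon$, the function $u+\tilde R$ is strictly convex on each of the six discs. It has a unique minimizer $z_i'$ there, which is interior and depends continuously on $(z,a)$. The map
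\[
(z,a)\longmapsto\big(z',\ a-G^{-1}(j_0W-\jmath_\epsilon)\big)
\]
is continuous, and its second component is $a^*+o(1)$. By Brouwer's theorem it has a fixed point.

Let $p^*,q^*$ be the corresponding measures. Write $x_i=\epsilon z_i$, $U^*=U_{p^*,q^*}$ and $K^*=K_{p^*,q^*}$. At the fixed point $j_0W=\jmath_\epsilon$, so $\epsilon^{-5}W(\epsilon\,\cdot)$ equals $u+\tilde R$ up to a constant. Since also $z=z'$, we obtain
\begin{equation}\label{eq:sink}
\nabla U^*(x_i)=0,\qquad\nabla^2U^*(x_i)\succeq\lambda I,\qquad\lambda=c'\epsilon^8,
\end{equation}
where $c'>0$ does not depend on $\epsilon$.

\subsection{Stability}

We first control the interaction between the atoms. For $b=(b_1,\dots,b_6)\in(\R^2)^6$, let $\Lambda(f)=\sum_ib_i\cdot\nabla f(x_i)$. Separating $f$ into its fifth-order Taylor polynomial at $0$ and a remainder gives
\[
\Lambda(f)=v\cdot j_0f+\Lambda'(f),\qquad|\Lambda'(f)|\le C\epsilon^4\|b\|\operatorname*{osc}_{\|x\|\le C\epsilon}\nabla^5f,
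\]
for some $v\in\R^{20}$ that depends on $b$ and $\epsilon$. Apply $\Lambda$ to both variables of $K^*$. Since $K^*\to K_{\delta_0,\delta_0}$ in $C^{10}$ and $G\succ0$,
\[
\sum_{i,j}b_i^\top\nabla_x\nabla_yK^*(x_i,x_j)\,b_j\ge C^{-1}\|v\|^2-o(\epsilon^4)\|v\|\|b\|-o(\epsilon^8)\|b\|^2\ge-o(\epsilon^8)\|b\|^2 .
\]
We now fix $\epsilon$ so small that the right side is at least $-\frac\lambda2\|b\|^2$.

Let $B_i$ be the closed ball of radius $\varrho$ around $x_i$, with $\varrho$ small. For $q$ with $q(B_i)=1/6$ for all $i$, put
\[
E=\sum_i\int_{B_i}\|x-x_i\|^2\dd q,\qquad b_i=\int_{B_i}(x-x_i)\dd q,
\]
so that $\|b\|^2\le E$. Expanding $\nabla\bar h$ to first order in all its model arguments, and using $\nabla U^*(x_i)=0$, we find for $x\in B_i$ that
\begin{equation}\label{eq:lin}
\nabla U_{p^*,q}(x)=\nabla^2U^*(x_i)(x-x_i)+\sum_j\nabla_x\nabla_yK^*(x_i,x_j)\,b_j+O\big(\|x-x_i\|^2+E\big).
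\end{equation}

Let $q_0$ be any $C^\infty$ density that has mass $1/6$ within distance $\varrho'<\varrho$ of each $x_i$. The field $\nabla U_{p^*,q}(x)$ is Lipschitz in $x$, and in $q$ for the metric $W_1$. Picard iteration on the characteristics therefore gives a unique planar flow, for as long as all particles remain in the balls $B_i$. If $\varrho$ is small, \eqref{eq:sink} and \eqref{eq:lin} give
\[
\tfrac12\dot E\le-\lambda E+\tfrac\lambda2E+C\varrho E\le-\tfrac\lambda4E,\qquad
\frac{\mathrm d}{\mathrm dt}\|x(t)-x_i\|\le-\tfrac\lambda2\|x(t)-x_i\|+C\sqrt E
\]
for each particle $x(t)\in B_i$. The first inequality implies $\sqrt E\le\varrho'$. The second then shows that no particle reaches $\partial B_i$, provided $C\varrho'<\lambda\varrho/2$.

So the flow exists for all time, and $W_2^2(q_t,q^*)\le E(t)\le\varrho'^2e^{-\lambda t/2}$. By \eqref{eq:lin}, $\int\|\nabla U_{p^*,q_t}\|^2\dd q_t\le CE(t)$. The velocity is Lipschitz, so the densities $q_t$ are bounded on bounded time intervals. The lifts of $p^*$ and $q_0$ are $C^\infty$ densities compactly supported in the interior of $\Omega$, and the lift of $q^*$ is supported on six spheres of dimension $d-2$. Lifting does not increase $W_2$ and preserves the norm of the velocity, which completes the proof. \qed

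\end{document}
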